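# Frequent Item Mining When the Items React to the Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users favor the items that they score highest, and every score is costly to obtain. Up to $m$ items are present at a time. After each insertion or deletion we must report the items favored by a $p$ fraction of the users, with tolerance $\varepsilon$. If the updates are fixed in advance, the sampling algorithm of Lin and Wong needs logarithmically many score probes per update. We determine the cost when the updates may depend on earlier reports, though not on the probes, as happens when advertisers react to being told that their ads are popular. Fix $\varepsilon<p\le 1/4$, and assume at least $\sqrt m$ users and between $m$ and $\mathrm{poly}(m)$ updates. Up to polylogarithmic factors, the optimal amortized number of probes is $m^{1/3}$ when scores have between $\log_2 m$ and $\mathrm{polylog}(m)$ bits. It is $m^{1/2}$ when users answer only comparisons. The lower bounds are unconditional. The cube-root algorithm beats the square-root overhead of the general method, based on differential privacy, for protecting dynamic algorithms against adaptive updates.

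**Keywords:** frequent item mining, random sampling, adaptive adversaries

## 1 Introduction

We study a dynamic form of HIDDEN FREQUENT ITEM MINING, a problem introduced by Lin and Wong [17]. They showed that a small random sample of users suffices to find the items that many users favor. They also argued that the same sample can be kept when preferences change. That argument needs the changes to be independent of the sample. In their sponsored search application, however, the results are shown to advertisers, who then adjust their bids. We ask how many probes are needed once this feedback is allowed.

**Connections with Existing Problems.** The question is an instance of a basic one about dynamic algorithms: how much more does it cost to withstand an adaptive adversary than an oblivious one? The general technique [14, 2] protects an estimator for $m$ updates at an overhead of about $\sqrt m$. This overhead is known to be necessary for a specially constructed problem, under cryptographic assumptions [2].

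**Proposed Problem.** Each item has a hidden $B$-bit score for each of $n$ users. A user favors all present items with the highest score. Items are inserted and deleted one at a time, and a change to an item is a deletion followed by an insertion. A probe reveals one score.

**Problem Aim.** After every update we want to report all items favored by at least $pn$ users and none favored by fewer than $(p-\varepsilon)n$. We minimize the amortized number of probes.

**Worst-Case Lower Bound & Remedy.** Finding the favorites of a new user costs up to $m$ probes, so sampled users must be reused. An adversary can identify reused users from the reports and make them useless. We show that this forces polynomially many probes per update. The remedy is to consult the reused sample rarely. With about $K$ probes per update, we can guess the answers so well that the sample has to correct us only about $m/K$ times in $m$ updates. About $\sqrt{m/K}$ users can supply that many corrections, and the two costs balance at $K=m^{1/3}$.

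| Updates | Probes | Probes per update | Source |
|---|---|---|---|
| oblivious | scores or comparisons | polylogarithmic | sampling as in [17] |
| adaptive | scores, $\log_2 m\le B\le\mathrm{polylog}(m)$ | $\tilde\Theta(m^{1/3})$ | Theorems 1 and 3(a) |
| adaptive | comparisons, or scores with $B\ge m$ | $\tilde\Theta(m^{1/2})$ | Theorems 2 and 3(b) |

**Table 1.** Amortized cost for fixed $\varepsilon<p\le1/4$, fixed failure probability $\delta\le1/3$, $n\ge\sqrt m$, and between $m$ and $\mathrm{poly}(m)$ updates.

**Contributions.** Table 1 summarizes the results. The main one is the middle row, where both bounds are new to our knowledge. Our algorithms allow arbitrary ties and run in polynomial time. The cube-root lower bound holds even if all score vectors are chosen in advance and the adversary only switches items on and off. The last two rows show that short numerical scores are polynomially more useful than comparisons under adaptive updates. There is no such gap under oblivious updates.

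## 2 Applications

**Application 1 (Sponsored Search).** As in [17], users are search terms, items are ads, and a probe is one score calculation. Advertisers launch, pause and rebid ads after seeing which ones are popular. Scores are machine words, so the middle row of Table 1 applies.

**Application 2 (Marketing Survey).** A company tracks the favorite products in a catalog, and suppliers revise the catalog in response to the published results. The company can ask customers either to rate a product or to compare two. Table 1 shows that this choice changes the exponent in the worst-case number of questions.

## 3 Related Work

### 3.1 Frequent Item Mining

Sampling bounds for frequent items and itemsets [17, 19] concern data that do not depend on the sample. Lin and Wong count queries that return all favorites of a user. We count the score evaluations behind such queries, which is the cost they name for sponsored search.

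### 3.2 Adaptive Adversaries

Differential privacy allows about $N^2$ adaptive statistical queries to be answered from $N$ samples [8, 1]. Attacks based on fingerprinting codes [22] show that this is optimal in general [13, 21]. Hassidim et al. [14] applied privacy to streaming algorithms, and fingerprinting gives space lower bounds there [16, 11].

The closest work is by Beimel et al. [2]. They give the square-root reduction for dynamic estimation. They also give a matching lower bound for an "average of boxes" problem in the random oracle model. Our square-root bounds follow their plan, with a hidden high score in place of a cryptographic box. The cube-root bounds need further ideas. Bernstein et al. [4] separate oblivious and adaptive update times for graph problems under fine-grained hypotheses. Our bounds concern probes, so they are incomparable with such time bounds for explicit inputs.

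### 3.3 Committee Selection

A lottery over small sets of items is stable if every other small set is preferred to it by few users [7]. Jiang, Munagala and Wang [15] prove that approximately stable lotteries exist for all monotone preferences. We observe that stability for lexicographic preferences protects against adaptive deletions. We combine this with private multiplicative weights [12] and the logarithmic method [3].

## 4 Problem Definition

Let $\mathcal U$ be a set of $n$ users. An item $t$ has a public name and hidden scores $\mathrm{score}(u,t)\in\{0,\dots,2^B-1\}$ for $u\in\mathcal U$. The set of present items starts empty and undergoes $T\ge m$ updates. Each update inserts an item under a new name or deletes one, and at most $m$ items are ever present together. The algorithm is told the kind of update and the name.

Let $\mathrm{top}(u)$ be the highest score of $u$ over the present items. User $u$ *favors* a present item $t$ if $\mathrm{score}(u,t)=\mathrm{top}(u)$. Let $\mu_t$ be the fraction of users who favor $t$.

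A *score probe* returns $\mathrm{score}(u,t)$ for a present item $t$. In the *comparison model*, scores are arbitrary reals. A probe there tells whether a user scores one present item above, below or equal to another.

### 4.1 Robust ε-approximation

An *adaptive adversary* chooses each update, including the scores of a new item, after seeing all earlier reports. It does not see the probes or the coins of the algorithm.

**Definition 1.** *Let $0<\varepsilon<p\le1$ and $0<\delta\le 1/3$. An algorithm is **robust** if, against every adaptive adversary, with probability at least $1-\delta$ all $T$ reports satisfy:*

- ***P1** Every present item with $\mu_t\ge p$ is reported.*
- ***P2** No item with $\mu_t<p-\varepsilon$ is reported.*

*Its **cost** is the largest expected number of probes, over all adversaries, divided by $T$.*

*Remark 1.* If the updates are fixed in advance, it suffices to keep $O(\varepsilon^{-2}\log(T/\delta))$ random users and probe each new item on them. This is SUPPORT-SAMPLING [17] with a union bound over time. Theorem 3 implies that it is not robust.

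## 5 Algorithm

**Notation.** $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(T/\delta)$. Users are always drawn uniformly and independently. In Sections 5.1 and 5.2 we assume $B\le\sqrt m$. For a large absolute constant $C$, put
$$\alpha=\frac{\varepsilon}{32},\quad K=\lceil(Bm)^{1/3}\rceil,\quad r=\Big\lceil\frac{8K}{\alpha}\Big\rceil,\quad \ell=\lfloor\log_2m\rfloor+2,\quad \Lambda=C\ln\frac{T}{\varepsilon\delta},\quad\lambda=\frac\alpha\Lambda .$$
Note that $B\le K$.

Each user ranks items by decreasing score, breaking ties by name. We say that $u$ *prefers* a set $D$ to a set $S$ if the first item of $S\triangle D$ in this ranking lies in $D$.

### 5.1 Committee-Sampling (CS)

The algorithm restarts after every *epoch* of $m$ updates. An epoch is divided into *phases* of $K$ updates. There are five components.

**The checker.** The checker keeps a sample of users for the whole epoch and probes every item on them. It receives a *guess* $\hat\mu=(\hat\mu_t)$ for all present items. It either *accepts*, or *rejects* with a present item $t$ and a sign $\sigma\in\{\pm1\}$. A reply is *sound* if
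$$\text{acceptance implies }\max_t|\mu_t-\hat\mu_t|\le10\alpha,\qquad\text{rejection implies }\sigma(\mu_t-\hat\mu_t)\ge8\alpha .$$
Lemma 1 implements the checker. Its sample size grows with the square root of the number of rejections.

**Blocks.** The items present at the start of the epoch form a *block*. When phase $i$ ends, let $2^j$ be the largest power of two dividing $i$. The present items inserted in the last $2^j$ phases form a new block, which replaces their old blocks. At most $\ell$ blocks are in use at a time, and an item joins at most $\ell$ blocks in an epoch.

When a block is formed, we draw $O(\Lambda/\alpha^4+r\Lambda\ell^2/\alpha^2)=\tilde O(K)$ new users and probe the whole block on them. Let $\Gamma(t,t')$ be the fraction of all users who give $t$ and $t'$ the same score, and let $\hat\Gamma(t,t')$ be this fraction in the sample. The sample is *good* if:

- **S1** $|\hat\Gamma(t,t')-\Gamma(t,t')|\le\alpha^2/2$ for all $t,t'$ in the block.
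- **S2** For all subsets $S,D$ of the block with $|S|\le6r$ and $|D|\le K$, the fraction of sampled users who prefer $D$ to $S$ is within $\alpha/(2\ell)$ of the true fraction.

**Committees.** Let $G$ be the set of items present at the start of the phase. The blocks partition $G$. For each part, we use the block's sample to compute the lottery of Lemma 2, which takes no probes. A *committee* $S$ is the union of one draw from each lottery, so $|S|\le6r\ell$. A *pair* $x=(u,S)$ consists of a random user and an independent committee.

Let $D\subseteq G$ be the set of items deleted from $G$ so far in the phase. With the convention that an empty maximum is $0$, define:

- $v(x)$, the highest score of $u$ over $S\setminus D$ and the present items inserted in this phase;
- $g(x)$, the highest score of $u$ over $G\setminus S$, *including deleted items*.

The value $v(x)$ is cheap to maintain. The value $g(x)$ is expensive, but it does not change during the phase. Lemma 3 shows that usually $\mathrm{top}(u)=\max\{v(x),g(x)\}$.

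**The predictor.** We replace $g(x)$ by a random score $z$ drawn from a distribution $h(\cdot\,|\,x)$, which is uniform at the start of the phase. Put
$$f_t(x,z)=\mathbf 1\big[\mathrm{score}(u,t)=\max\{v(x),z\}\big],\qquad \rho_t=\mathbf E_x\,\mathbf E_{z\sim h(\cdot|x)}\,f_t(x,z).$$
A rejection $(t,\sigma)$ multiplies $h(z|x)$ by $\exp(\sigma\alpha f_t(x,z))$ and renormalizes for each $x$. We store $h$ implicitly as the list of rejections in the phase.

**Guesses.** We need to estimate every $\rho_t$. Because of ties, even items outside the committees may be frequent, and we cannot afford to probe them all. We use two more kinds of samples, each of size $s_0=\lceil\Lambda/\lambda^2\rceil$.

- At the start of a phase we draw $K+\lfloor B/\alpha^2\rfloor$ *batches* of pairs. Each guess uses a new batch and draws $z$ for each of its pairs. Let $\rho'_t$ be the batch average of $f_t$. Computing it costs $s_0$ probes for each item $t$.
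- The *scouts* are users kept for the epoch and probed on every item. Each guess draws a new $S$ and $z$ for every scout. Let $\rho''_t$ be their average of $f_t$. Computing it costs no further probes.

A *step* $(t,\sigma)$ adds $\sigma\alpha\hat\Gamma(t',t)$ to $\hat\mu_{t'}$ for every $t'$ in the block of $t$. The procedure GUESS sets $\hat\mu_t=\rho'_t$ for the items inserted in this phase. On the present items of each block, it starts from $\hat\mu=0$ and repeats the following.

1. Draw independent exponential variables $E_t$ of mean $\lambda$.
2. Shortlist the items for which $|\rho''_t-\hat\mu_t|+E_t$ is within $4\lambda$ of its maximum.
3. Probe the shortlist on the batch. Let $t^*$ maximize $|\rho'_t-\hat\mu_t|+E_t$ on the shortlist.
4. Stop if $|\rho'_{t^*}-\hat\mu_{t^*}|\le2\alpha$. Otherwise take the step $(t^*,\mathrm{sign}(\rho'_{t^*}-\hat\mu_{t^*}))$.

The scouts save probes but, with high probability, do not affect $t^*$. This is why they can be reused freely.

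**Algorithm 1** COMMITTEE-SAMPLING (one epoch)

```
draw the checker's users and the scouts; probe all present items on them
form the initial block
for each phase do
    compute the lotteries; reset h to uniform
    draw the batches; for each pair (u,S) in them, probe S on u
    for each update do
        probe the inserted item, if any, on the checker's users,
            the scouts and all batches
        repeat
            run GUESS on the next batch; send the guess to the checker
            if it is rejected with (t,σ) then
                probe t on all batches; update h
        until a guess is accepted
        report the items whose guess is at least p − ε/2
    form a new block
```

CS gives up for the rest of the epoch in three cases: a phase has more than $B/\alpha^2$ rejections, GUESS takes more than $1/\alpha^2$ steps in one block, or a shortlist has more than $\lceil e^8\Lambda\rceil$ items.

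### 5.2 Analysis of Committee-Sampling

**Proof strategy.** Lemma 1 reduces the problem to bounding the number of rejections. Lemmas 2 and 3 show that within a phase there is only one fixed function to learn, namely $g$. Lemmas 4 and 5 show that the guesses follow the predictor, and Lemma 6 shows that the predictor is seldom rejected. All proofs are in Appendix B.

**Lemma 1.** *Suppose that an epoch has at most $\mathrm{poly}(T/\varepsilon)$ guesses and at most $F\ge1$ rejections. There is a checker with $\tilde O(\sqrt F)$ users whose replies in the epoch are all sound with probability at least $1-\delta/(2T)$.*

**Lemma 2.** *Given the rankings of some users over at most $m$ items, one can compute in polynomial time a distribution over sets $S$ with $|S|\le6r$ and the following property. For every set $D$, a random one of these users prefers $D$ to a random $S$ with probability at most $4|D|/r$.*

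The existence of such a lottery follows from [15]. We adapt the minimax argument of [7, 15] to obtain an efficient construction.

**Lemma 3.** *If all block samples are good, then whenever some item is present, $\Pr_x[\mathrm{top}(u)\ne\max\{v(x),g(x)\}]\le\alpha$.*

**Lemma 4.** *Let $y$ be a random score, jointly distributed with a uniform user $u$, and put $\rho_t=\Pr[\mathrm{score}(u,t)=y]$. Start from $\hat\mu=0$ on a block satisfying S1. If every step $(t,\sigma)$ has $\sigma(\rho_t-\hat\mu_t)\ge3\alpha/2$ when it is taken, then there are at most $1/\alpha^2$ steps.*

**Lemma 5.** *With probability at least $1-\delta/2$, all block samples are good, GUESS never causes CS to give up, and every guess has $\max_t|\hat\mu_t-\rho_t|\le4\alpha$.*

**Lemma 6.** *If the event of Lemma 5 holds and all replies are sound, then every phase has at most $B/\alpha^2$ rejections.*

**Theorem 1.** *For $B\le\sqrt m$ and $T\ge m$, COMMITTEE-SAMPLING is robust, runs in polynomial time, and has cost $\tilde O((Bm)^{1/3})$ in score probes.*

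### 5.3 Comparisons and long scores

Lemma 6 depends on $B$. Without a bound on $B$, we drop the predictor and let the checker choose the steps.

**Theorem 2.** *For $T\ge m$, there is a robust polynomial-time algorithm of cost $\tilde O(\sqrt m)$ in the comparison model. The same bound holds for score probes with any $B$.*

## 6 Lower Bounds

Both lower bounds use one attack, which is a form of the interactive fingerprinting attack [22, 13, 21]. They differ in how the attack is encoded in scores.

### 6.1 The attack

Fix an integer $N\le n/20$ and let $J=(400N)^2$. Split the users as evenly as possible into $2N$ *types* $(i,0),(i,1)$ for $i\le N$. Users of one type have identical scores, and each type has at least $0.45n/N$ users. The two types with index $i$ form *group* $i$.

For all $i\le N$ and $j\le J$, draw an independent uniform bit $\kappa_{ij}$. Call type $(i,\kappa_{ij})$ *receptive* in round $j$. These bits are hidden in the scores of the initial items. Every group starts unaccused, with a tally $Z_i=0$. Round $j$ has a *target* item $t_j$ and proceeds as follows.

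1. Draw $\omega_j$ uniformly from $(0,\pi/2)$ and put $q_j=\sin^2\omega_j$. Draw independent bits $c_{ij}$ with mean $q_j$, and put $\varphi_{ij}=(c_{ij}-q_j)/\sqrt{q_j(1-q_j)}$.
2. Let $o_{ij}=\kappa_{ij}$ if $c_{ij}=1$, and $o_{ij}=1-\kappa_{ij}$ otherwise. *Open* type $(i,o_{ij})$ for each unaccused group $i$, and *close* all other types.
3. Let $a_j\in\{0,1\}$ indicate whether $t_j$ is now reported. If all unaccused groups have the same bit $c_{ij}$, let $\tilde a_j$ be that bit. Otherwise let $\tilde a_j=a_j$.
4. For each unaccused group, add $\tilde a_j\varphi_{ij}$ to $Z_i$, and accuse the group if $Z_i>10\sqrt J$.

The attack ends after round $J$, or earlier once more than $N/4$ groups are accused. We regard $\omega_j,c_{ij},o_{ij}$ as defined for unplayed rounds too.

An encoding specifies the items, a number $L$, and what it means for a group to be *exposed* in a round. We need three properties.

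- **H1** Only open receptive types favor $t_j$ in round $j$. With probability at least $0.95$, in every round all but at most $N/10$ of the open receptive types favor it.
- **H2** Let $\xi_{ij}=a_j\varphi_{ij}$ if round $j$ is played and group $i$ enters it unaccused and is not exposed in it. Let $\xi_{ij}=0$ otherwise. For each $i$, the sequence $(\xi_{ij})_j$ is a martingale difference sequence.
- **H3** Each group has probability at most $1/200$ of being exposed in some round while receiving at most $L$ probes in total.

**Lemma 7.** *Assume H1–H3 and $\varepsilon<p\le1/4$. If all reports during the attack are correct with probability at least $2/3$, then the algorithm makes at least $NL/16$ probes with probability at least $1/3$.*

### 6.2 Encodings

Let $M=\lfloor m/2\rfloor$. A *dummy* is an item whose scores are all $0$. Items are named by their position in the insertion order.

**Long scores.** Let $N=\lfloor\sqrt m/1000\rfloor$. Each type has one *needle* item, which all other types score $0$. Its own score for the needle is the binary number $d_1\cdots d_J1$, where $d_j=0$ exactly when the type is receptive in round $j$. The needles and $M$ dummies are inserted in uniformly random order.

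In round $j$ we insert $t_j$, read $a_j$, and delete $t_j$. Closed types give $t_j$ the score $0$. An open type gives it the $(J+1)$-bit score $d_1\cdots d_{j-1}10\cdots0$. A group is exposed in round $j$ if a probe has returned one of its two nonzero needle scores before $a_j$ is read.

**Short scores.** A short score cannot hold all $J$ bits, so we use separate items for each round. One needle per type and round would not be enough, because scattered probes would then uncover a few new users for every round. We therefore split each bit into shares that reveal nothing unless many are found. The next lemma is the known dual witness for the approximate degree of OR [20, 6], viewed as secret sharing [5].

**Lemma 8.** *For $k\ge1$ and $W=100k^2$, there are distributions $\nu_0,\nu_1$ on $\{0,1\}^W$ that give the same mean to every polynomial of degree at most $k$, with $\nu_0(0^W)\ge0.95$ and $\nu_1(0^W)=0$.*

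Let $k=\lceil\log_2m\rceil$, and let $N$ be the largest integer with $NWJ\le m/10$. Then $N=\Theta((m/\log^2m)^{1/3})$.

For each type and round $j$, create $W$ *slot* items. Independently draw their bits from $\nu_0$ if the type is receptive in round $j$, and from $\nu_1$ otherwise. A slot with bit $1$ gets score $2(J-j)+2$ from its own type. All other slot scores are $0$. Insert the slots and $M$ dummies in uniformly random order. Then insert all targets, where $t_j$ gets score $2(J-j)+1$ from every user.

In round $j$ we close a type by inserting a *blocker*, which that type scores $2J+1$ and all others score $0$. After reading $a_j$, we delete the blockers, $t_j$, and the slots of round $j$. A group is exposed in round $j$ if more than $k$ of its $2W$ slot bits for that round have been read before $a_j$ is read.

**Theorem 3.** *Let $0<\varepsilon<p\le1/4$, $\delta\le1/3$, $T\ge m$ and $n\ge\sqrt m$, with $m$ sufficiently large. Every robust algorithm has cost*

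- *(a) $\Omega(m^{1/3}/\log^{5/3}m)$ with score probes, if $B\ge\log_2m$;*
- *(b) $\Omega(\sqrt m)$ in the comparison model, and with score probes if $B\ge m$.*

*Remark 2.* In (a), every score vector is fixed before the attack starts. The reports affect only which blockers are switched on and when the attack ends.

## 7 Conclusion

When items react to the reports, the probe cost of maintaining frequent items rises from polylogarithmic to polynomial. In the regimes of Table 1, the exponent is exactly $1/3$ for word-size scores and $1/2$ for comparisons. The results are asymptotic, and we have not optimized the logarithmic factors or the dependence on $\varepsilon$. The exponent for $B=m^\gamma$ with $0<\gamma<1$ remains open.

## A Appendix: Probabilistic Inequalities

**Proposition 1 (standard inequalities).**

- *(Hoeffding) The average of $s$ independent $[0,1]$ variables differs from its mean by more than $\gamma$ with probability at most $2e^{-2s\gamma^2}$. Also, $\ln\mathbf Ee^{\eta X}\le\eta\mathbf EX+\eta^2/8$ for $X\in[0,1]$ and real $\eta$.*
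- *(Chernoff) A sum of independent bits with mean at most $r$ exceeds $6r$ with probability at most $2^{-6r}$.*
- *(Kolmogorov) For a martingale $Y_0=0,Y_1,\dots,Y_J$ and $\theta>0$, we have $\Pr[\max_jY_j\ge\theta]\le\mathbf EY_J^2/\theta^2$.*

**Proposition 2 (sparse vector [9, Section 3.6]).** *There is an $(\varepsilon_0,\delta_0)$-differentially private mechanism with the following behavior. It holds $s$ users and receives up to $Q$ adaptive queries, each consisting of a set of users and a threshold. It answers whether the sample frequency of the set is above or below the threshold, and halts after $F$ answers "above". With probability at least $1-\beta$, every answer given is correct up to an additive error of*
$$O\big(\sqrt{F\ln(1/\delta_0)}\,\ln(QF/\beta)/(\varepsilon_0s)\big).$$

**Proposition 3 (generalization [8, 1], as stated in [2, Theorem 2.4]).** *Let $\varepsilon_0<1/3$, $\delta_0<\varepsilon_0/4$ and $s\ge\varepsilon_0^{-2}\log(2\varepsilon_0/\delta_0)$. Suppose that an $(\varepsilon_0,\delta_0)$-differentially private algorithm receives $s$ independent samples from a distribution and outputs a set. Then the sample frequency of the set is within $10\varepsilon_0$ of its probability, except with probability $\delta_0/\varepsilon_0$.*

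## B Appendix: Proofs

*Proof (Lemma 1).* For each present item $t$, put two queries to the mechanism of Proposition 2. The first is the set of users who favor $t$, with threshold $\hat\mu_t+9\alpha$. The second is its complement, with threshold $1-\hat\mu_t+9\alpha$. Reject at the first answer "above", with sign $+1$ or $-1$ respectively. Accept if there is no such answer.

There are $Q=\mathrm{poly}(T/\varepsilon)$ queries. Take $\beta=\delta/(4T)$, $\varepsilon_0=\alpha/20$, $\delta_0=\varepsilon_0\beta/Q$ and cutoff $F+1$. A sample of size $\tilde O(\sqrt F)$ makes the error in Proposition 2 at most $\alpha/2$.

The adversary and the rest of the algorithm depend on this sample only through the answers. Hence each queried set is the output of a private algorithm. By Proposition 3 and a union bound, all queried sets have sample frequency within $\alpha/2$ of the truth, except with probability $\beta$. So with probability at least $1-2\beta$, every answer is correct for the population up to $\alpha$. All replies are then sound. □

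*Proof (Lemma 2).* Given weights $w_d\in[0,1]$, let $S$ contain each item $d$ independently with probability $w_d$. Define
$$e_d(w)=\mathbf E_u\Big[(1-w_d)\prod_{t\text{ ranked above }d\text{ by }u}\max\{w_t,1-w_t\}\Big]\in[0,1].$$
If $d\in D$ is the first item of $S\triangle D$, then $d\notin S$ and $S$ agrees with $D$ on all items above $d$. Therefore
$$\Pr[u\text{ prefers }D\text{ to }S]\le\sum_{d\in D}e_d(w).$$
We also have $\sum_dw_de_d(w)\le1$. Indeed, $w_d(1-w_d)\le1-\max\{w_d,1-w_d\}$, so the sum telescopes along each ranking.

For a probability vector $y$, take $w_d=\min\{1,ry_d\}$. Since $e_d(w)=0$ when $w_d=1$, we get $\sum_dy_de_d(w)\le1/r$.

Run $I=\lceil r\ln(2m)\rceil$ iterations. In iteration $i$, let $y_d$ be proportional to $\prod_{i'<i}(1+e_d(w^{i'}))$, and let $w^i$ be the corresponding weights. The sum of these products grows by a factor of at most $1+1/r$ in each iteration. Hence, for every $d$,
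$$2^{\sum_ie_d(w^i)}\le\prod_i(1+e_d(w^i))\le me^{I/r},\qquad\text{so}\qquad\frac1I\sum_ie_d(w^i)\le\frac3r .$$

The lottery picks $i$ uniformly, draws $S$ from $w^i$, and replaces $S$ by $\emptyset$ if $|S|>6r$. The replacement has probability at most $2^{-6r}\le1/r$. This gives the bound for nonempty $D$, and the empty set is never preferred. □

*Proof (Lemma 3).* Every present item is counted in $v(x)$ or in $g(x)$, and $v(x)$ counts only present items. So $\max\{v(x),g(x)\}$ differs from $\mathrm{top}(u)$ only if some $d\in D\setminus S$ scores higher than all present items. Then $d$ ranks above all of $S\setminus D$, and $u$ prefers $D$ to $S$.

Let $S_i,D_i$ be the parts of $S,D$ in block $i$. If $u$ prefers $D$ to $S$, then $u$ prefers $D_i$ to $S_i$ in the block that contains the first item of $S\triangle D$. By Lemma 2 and S2, this has probability at most
$$\sum_i\Big(\frac{4|D_i|}r+\frac\alpha{2\ell}\Big)\le\frac{4K}r+\frac\alpha2\le\alpha .$$
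The bound holds for all $D$ with $|D|\le K$ simultaneously, so it covers adaptive deletions. □

*Proof (Lemma 4).* We use the energy argument of weak regularity [10]. For functions of a user and a score, let $\langle a,a'\rangle=\mathbf E_u\sum_za(u,z)a'(u,z)$. Put $a_t(u,z)=\mathbf 1[\mathrm{score}(u,t)=z]$ and $q(u,z)=\Pr[y=z\mid u]$. Then
$$\|a_t\|=1,\qquad\|q\|\le1,\qquad\langle a_t,q\rangle=\rho_t,\qquad\langle a_t,a_{t'}\rangle=\Gamma(t,t').$$

Let $\hat q$ be the sum of $\sigma\alpha a_t$ over the steps so far. After at most $1/\alpha^2$ steps, S1 gives $|\hat\mu_t-\langle a_t,\hat q\rangle|\le\alpha/2$ for all $t$. The next step $(t,\sigma)$ therefore has $\sigma\langle a_t,q-\hat q\rangle\ge\alpha$. It lowers $\|q-\hat q\|^2$ by at least $2\alpha^2-\alpha^2=\alpha^2$. This quantity starts at no more than $1$ and stays nonnegative. □

*Proof (Lemma 5).* Consider an *idealized* run with the same randomness. In it, GUESS uses no shortlist and maximizes $|\rho'_t-\hat\mu_t|+E_t$ over all present items of the block. This run does not depend on the scouts. We bound four kinds of bad events in it.

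(i) *A block sample is not good.* The sample is drawn after the scores of the block are fixed. There are at most $m^2$ conditions in S1 and at most $(m+1)^{6r+K}$ in S2. Hoeffding's inequality gives probability $O(e^{-\Lambda})$.

(ii) *Some $\rho'_t$ or $\rho''_t$ differs from $\rho_t$ by more than $\lambda$.* A batch influences nothing until it is used, and the scouts influence nothing at all. Given the updates, the lotteries and the current predictor, each estimate is thus an average of $s_0$ independent bits with mean $\rho_t$. It fails with probability $O(e^{-\Lambda})$.

(iii) *Some $E_t$ exceeds $\alpha$.* Each does so with probability $e^{-\Lambda}$.

(iv) *More than $j=\lceil e^8\Lambda\rceil$ of the values $|\rho'_t-\hat\mu_t|+E_t$ lie within $8\lambda$ of their maximum.* As in the analysis of random shifts [18], condition on the $(j+1)$-st largest value and on which $j$ items exceed it. By memorylessness, the $j$ excesses are independent, and each dominates an exponential variable of mean $\lambda$. All are at most $8\lambda$ with probability at most $(1-e^{-8})^j\le e^{-\Lambda}$.

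There are $\mathrm{poly}(T/\varepsilon)$ such events. For large $C$, none occurs with probability at least $1-\delta/2$. Assume that none occurs.

Every step of GUESS has $\sigma(\rho_t-\hat\mu_t)\ge2\alpha-\lambda\ge3\alpha/2$. Lemma 4, with $y=\max\{v(x),z\}$, bounds the number of steps. When GUESS stops, all $t$ have $|\rho'_t-\hat\mu_t|\le2\alpha+E_{t^*}\le3\alpha$, and so $|\rho_t-\hat\mu_t|\le4\alpha$. Items inserted in the current phase have error at most $\lambda$.

Finally, $|\rho'_t-\rho''_t|\le2\lambda$ for all $t$. So the shortlist contains the idealized maximizer, and every shortlisted item is within $8\lambda$ of the idealized maximum. By induction, the real run equals the idealized run and no shortlist is too long. □

*Proof (Lemma 6).* The distribution of $x$ and the function $g$ are fixed during the phase. The potential $\Phi=\mathbf E_x\ln(1/h(g(x)|x))$ is nonnegative and starts at $B\ln2$.

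Consider a rejection $(t,\sigma)$. Lemma 3 gives $|\mathbf E_xf_t(x,g(x))-\mu_t|\le\alpha$. By soundness and Lemma 5,
$$\sigma\big(\mathbf E_xf_t(x,g(x))-\rho_t\big)\ge8\alpha-\alpha-4\alpha=3\alpha .$$
By Proposition 1, the update lowers $\Phi$ by
$$\mathbf E_x\Big[\sigma\alpha f_t(x,g(x))-\ln\mathbf E_{z\sim h(\cdot|x)}e^{\sigma\alpha f_t(x,z)}\Big]\ge3\alpha^2-\frac{\alpha^2}8\ge\alpha^2 .$$
So there are at most $B/\alpha^2$ rejections. □

*Proof (Theorem 1).* The rule for giving up limits an epoch to $F=\lceil m/K\rceil(\lfloor B/\alpha^2\rfloor+1)=\tilde O(K^2)$ rejections. The checker therefore needs $\tilde O(K)$ users. By Lemmas 1, 5 and 6, with probability at least $1-\delta$ all replies are sound and CS never gives up. Every accepted guess then has error at most $10\alpha<\varepsilon/2$, which gives P1 and P2.

An epoch involves at most $2m$ items. Each is probed $\tilde O(K)$ times for the checker, the scouts and the block samples.

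A phase has $\tilde O(K+B)=\tilde O(K)$ pairs in its batches. Each pair is probed on its committee, the inserted items and the rejected items, which are $\tilde O(K)$ items in all. Each of the $\tilde O(K)$ guesses makes $\tilde O(1)$ further probes. A phase thus costs $\tilde O(K^2)$ probes, and an epoch costs $\tilde O(mK)$. There are at most $2T/m$ epochs.

For fixed $x$, each $f_t(x,\cdot)$ is the indicator of an interval. Hence $h(\cdot|x)$ is piecewise constant with $\tilde O(B)$ pieces. For pairs in the batches and for the scouts, it can be computed from scores already probed. All operations therefore take polynomial time. □

*Proof (Theorem 2).* Use phases of one update, and form the new block before reporting. The blocks then partition the present items. We need only S1, so each block sample has $\tilde O(1)$ users. Sorting the block for each of them determines $\hat\Gamma$. The checker keeps the present items sorted for each of its users, at $O(\log m)$ comparisons per item and user.

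After an update, start from $\hat\mu=0$. Take the step $(t,\sigma)$ whenever the checker rejects with $(t,\sigma)$. When it accepts, report the items with $\hat\mu_t\ge p-\varepsilon/2$.

By Lemma 4 with $y=\mathrm{top}(u)$, sound replies cause at most $\ell/\alpha^2$ rejections per update. We give up if there are more. Lemma 1 applies with $F=\tilde O(m)$, so $\tilde O(\sqrt m)$ users suffice. Two score probes simulate a comparison. □

*Proof (Lemma 7).* **Many groups are accused.** Let $I_j$ indicate that round $j$ is played, and let $X_j$ be the total added to the tallies in that round. Condition on the algorithm's coins, the bits $\kappa$, the initial items and the earlier rounds. If $I_j=1$, then $\tilde a_j$ is a function of the bits $c_{ij}$ of the unaccused groups.

Let $\psi(\omega)=\mathbf E[\tilde a_j\mid\omega_j=\omega]$. By the definition of $\tilde a_j$, we have $\psi(0)=0$ and $\psi(\pi/2)=1$. Differentiating the product distribution of the bits gives $\psi'(\omega)=2\,\mathbf E[X_j\mid\omega_j=\omega]$. So the conditional mean of $X_j$ is $I_j/\pi$.

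Given $\omega_j$, the $\varphi_{ij}$ are independent with mean $0$ and variance $1$. So the conditional second moment of $X_j$ is at most $N$. It follows that $Y=\sum_j(X_j-I_j/\pi)$ has $\mathbf E|Y|\le\sqrt{NJ}$.

A tally stops changing once it exceeds $10\sqrt J$. Thus $Z_i\le10\sqrt J+\max_j|\varphi_{ij}|$, and $\mathbf E\max_j|\varphi_{ij}|\le\sqrt J$. If all $J$ rounds are played, then
$$\frac J\pi=\sum_iZ_i-Y\le10N\sqrt J+\sum_i\max_j|\varphi_{ij}|+|Y|.$$
The right side has mean at most $12N\sqrt J$. By Markov's inequality, all rounds are played with probability at most $12\pi N/\sqrt J<0.1$. In every other case, more than $N/4$ groups are accused.

**Many accused groups were probed heavily.** Suppose that all reports are correct and the event in H1 holds. If all unaccused groups have $c_{ij}=0$, then nobody favors $t_j$, so $a_j=0$. If all have $c_{ij}=1$, then $\mu_{t_j}\ge0.45\,(3/4-1/10)>1/4$, so $a_j=1$. Hence $\tilde a_j=a_j$ in every round.

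Call group $i$ *unlucky* if some partial sum of $(\xi_{ij})_j$ exceeds $10\sqrt J$. Under our supposition, every accused group is unlucky or is exposed in some round.

By H2 and Kolmogorov's inequality, each group is unlucky with probability at most $1/100$. By Markov's inequality, at least $N/8$ groups are unlucky with probability at most $0.08$. Likewise, by H3, the probability that at least $N/16$ groups are exposed with at most $L$ probes each is at most $0.08$.

So with probability at least $1-0.1-1/3-0.05-0.08-0.08>1/3$, at least $N/4-N/8-N/16=N/16$ groups receive more than $L$ probes each. □

*Proof (Lemma 8).* Let $x_0=1$ and $x_i=100i^2$ for $1\le i\le k$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies $P(0)=\sum_{i=0}^k\gamma_iP(x_i)$, where $\gamma_i=\prod_{j\ne i}x_j/(x_j-x_i)$. Here $\gamma_0>0$. For $i\ge1$,
$$|\gamma_i|=\frac1{100i^2-1}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{99i^2},$$
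so $\sum_{i\ge1}|\gamma_i|<0.04$.

The signed measure with mass $1$ at $0$ and mass $-\gamma_i$ at $x_i$ annihilates all these polynomials. Its positive and negative parts therefore have the same total mass, which lies in $[1,1.04]$. Normalize the two parts. To sample from $\nu_0$ or $\nu_1$, draw an integer from the positive or negative part respectively, and then a uniform string of that Hamming weight.

Given the weight, the mean of a monomial of degree at most $k$ is a polynomial of degree at most $k$ in the weight. So the two means agree. Finally, $\nu_0(0^W)\ge1/1.04$ and $\nu_1(0^W)=0$. □

*Proof (Theorem 3).* **(a)** Use the short-score encoding with $L=\lfloor M/(1200k)\rfloor$. It makes at most $M+5NWJ\le m$ updates, and all scores are at most $2J+1<m$.

*H1.* In round $j$, the slots and targets of earlier rounds are gone, and those of later rounds score below $t_j$. So a type favors $t_j$ exactly when it is open and its slot bits for round $j$ are all $0$. This never happens for a type that is not receptive.

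Each receptive type independently has a nonzero string with probability at most $0.05$. By Hoeffding's inequality, some round has more than $N/10$ such types with probability at most $Je^{-N/200}$. This is below $0.05$ for large $m$.

*H2.* Fix $i$ and $j$, and let $\mathbf x\in\{0,1\}^{2W}$ be the slot bits of group $i$ for round $j$. Let $\mathcal O$ consist of the algorithm's coins, the insertion order, all $\omega$'s, all $o$'s, and all $c$'s and slot bits other than $c_{ij}$ and $\mathbf x$.

The bit $o_{ij}$ is uniform and independent of $(\omega_j,c_{ij})$, so $\mathbf E[\varphi_{ij}\mid\mathcal O]=0$. Given $\mathcal O$ and $c_{ij}$, the law of $\mathbf x$ is $\nu_0\times\nu_1$ or $\nu_1\times\nu_0$. These two laws agree on all polynomials of degree at most $k$.

Given $\mathcal O$, the run up to the reading of $a_j$ is a decision tree that reads bits of $\mathbf x$. Write $\xi_{ij}=A\varphi_{ij}$ with $A\in\{0,1\}$, and let $H$ be any bounded function of $\xi_{i1},\dots,\xi_{i,j-1}$. The product $HA$ is determined by the leaf of the tree, and it vanishes at leaves of depth greater than $k$. It is therefore a polynomial of degree at most $k$ in $\mathbf x$. Hence $\mathbf E[HA\mid\mathcal O,c_{ij}]$ does not depend on $c_{ij}$, and $\mathbf E[H\xi_{ij}]=0$.

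*H3.* Fix $i$ and $j$. Consider the pool made of the $M$ dummies and the $2W$ slots of group $i$ for round $j$. Condition on all randomness except the assignment of the pool's names to its items.

Until $a_j$ is read, no pool item is deleted, and all pool items score $0$ outside group $i$. So whenever a pool name is first probed on group $i$, the item behind it is uniform among the pool items not yet probed on that group. The first $L$ such names include more than $k$ slots with probability at most
$$\binom{2W}{k+1}\Big(\frac LM\Big)^{k+1}\le\Big(\frac{200ekL}M\Big)^{k+1}\le2^{-k-1}.$$
A union bound over $j$ gives $J/(2m)\le1/200$.

By Lemma 7, the attack forces $\Omega(NL)=\Omega(m^{4/3}/\log^{5/3}m)$ probes in expectation.

**(b)** Use the long-score encoding with $L=\lfloor M/400\rfloor$. It makes at most $M+2N+2J\le m$ updates and uses $J+1\le m$ bits.

An open type scores $t_j$ above its needle if $d_j=0$, and below it if $d_j=1$. A closed type always scores $t_j$ below its needle. So H1 holds with certainty.

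For H2, let $\mathcal O$ consist of the coins, the insertion order, all $\omega$'s, all $o$'s, and all $c$'s other than $c_{ij}$. The scores of $t_1,\dots,t_j$ depend on $c_{ij}$ and $\kappa_{ij}$ only through $o_{ij}$. Given $\mathcal O$, the run is therefore the same for both values of $c_{ij}$ until $a_j$ is read or group $i$ is exposed. Thus $HA$ is a function of $\mathcal O$, and again $\mathbf E[H\xi_{ij}]=0$.

For H3, apply the pool argument to the dummies and the two needles of the group. It gives probability at most $2L/M\le1/200$.

Lemma 7 now gives $\Omega(m^{3/2})$ score probes in expectation. Two score probes simulate a comparison, so the bound holds for comparisons too.

**Longer sequences.** In both cases, delete the remaining items and repeat the attack with new randomness. At least $T/(4m)$ complete attacks fit into $T\ge m$ updates. Lemma 7 applies to each, with the earlier history regarded as part of the algorithm's coins. Summing the expectations and dividing by $T$ proves the theorem. □
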